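# Macroscopic eigenvalue correlations of complex matrix models with convex mixed potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a complex $N\times N$ matrix with weight $\exp[-N\,\mathrm{tr}\,V(J,J^\dagger)]$, where $V$ is a fixed non-commutative polynomial whose trace is uniformly convex. Mixed terms such as $(JJ^\dagger)^k$ are allowed, and the couplings need not be small. We prove that linear eigenvalue statistics with compactly supported $C^2$ test functions have bounded variance and are asymptotically Gaussian. No assumption is made on the edge of the spectrum. Along any sequence of $N$ for which the planar limit exists, the connected two-point function in the bulk is the contact term of the Gaussian free field plus a real-analytic kernel. Every sequence has such a subsequence. For $V=JJ^\dagger+g(JJ^\dagger)^2$ the kernel is non-zero at every $g>0$. Macroscopic universality therefore holds for the singular part of the bulk correlations and can fail for the regular part.

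## 1 Introduction

Random matrix universality comes in a microscopic and a macroscopic form. The first concerns distances of the order of the eigenvalue spacing. The second concerns connected correlations of smooth observables. In a Hermitian one-matrix model with one cut these observables have Gaussian fluctuations, with a covariance that depends on the potential only through the endpoints of the spectrum [2, 3].

Akemann [1] studied microscopic universality for complex eigenvalues at weak non-Hermiticity, and asked whether macroscopic universality also extends to the complex plane. He identified the obstacle to treating general potentials. In the Schur decomposition of $J$, mixed terms of degree larger than two couple the eigenvalues to the triangular part. The reduction to a Coulomb gas, and with it the method of orthogonal polynomials, is then lost. Later microscopic results include [4, 5].

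The macroscopic question is understood in two settings. For Ginibre matrices the fluctuations are those of the Gaussian free field [6]. The same holds for two-dimensional Coulomb gases under regularity assumptions [7, 8], and [9] treats the elliptic ensemble at varying non-Hermiticity. In a Coulomb gas with fixed potential, the limiting connected two-point function vanishes at distinct bulk points. For independent entries, Cipolloni, Erdős and Schröder [10] proved a central limit theorem with an additional fourth cumulant term.

For invariant models with mixed terms, the closest results known to us cover traces of polynomials at small coupling [11] and holomorphic test functions in the single ring model [12]. Neither detects eigenvalue fluctuations inside the spectrum. Diagrammatic calculations such as [13] introduce a regulator and remove it after taking $N\to\infty$.

We justify this exchange of limits for all uniformly convex polynomial potentials. We then answer Akemann's question for this class in the bulk, at strong non-Hermiticity.

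Several tools have precedents. We separate a Gaussian part of $J$ using the idea of reverse heat flow [14], controlled by a tree expansion [15]. The resolvent estimates use characteristics and a reduction of long resolvent products to short ones, as in [16]. The integrals over a null vector are close to those of Maltsev and Osman [5]. The covering argument at the edge is modelled on the obstacle problem [17].

Section 2 defines the model and states the results. Sections 3, 4 and 5 treat the Gaussian part, the resolvents, and the small singular values. Section 6 proves the central limit theorem, Section 7 determines the form of the covariance, and Section 8 concludes.

## 2 The model

We write $\langle M\rangle=N^{-1}\mathrm{tr}\,M$ and $|M|^2=\mathrm{tr}\,M^\dagger M$. The operator norm is $\|M\|$, and the smallest singular value is $s_{\min}(M)$. Gradients refer to the scalar product $\mathrm{Re}\,\mathrm{tr}\,M^\dagger M'$. The model is

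$$d\mathbb P(J)=\mathcal Z_N^{-1}e^{-N\,\mathrm{tr}\,V(J,J^\dagger)}\,dJ.\tag{2.1}$$

**Standing assumption.** $V$ is a non-commutative polynomial of degree $d$, independent of $N$, with real trace. For some $c_0>0$ and all $N$, the function $\mathrm{tr}\,V-c_0|J|^2$ is convex.

An example is the Gaussian potential of [1] with fixed $\tau\in[0,1)$, plus any non-negative combination of the powers $(JJ^\dagger)^k$ and $(bJ+\bar bJ^\dagger)^{2k}$. Another is a pair of uniformly convex polynomial potentials for the Hermitian and anti-Hermitian parts of $J$.

For the eigenvalues $z_j$ and a real $f\in C_c^2(\mathbb C)$, put $S(f)=\sum_j f(z_j)$ and

$$L_\eta(z)=\log\det[(J-z)^\dagger(J-z)+\eta^2],\qquad S_\eta(f)=\frac1{4\pi}\int\Delta f(z)\,L_\eta(z)\,d^2z.\tag{2.2}$$

Then $S_0(f)=S(f)$.

**Theorem 1.** *Under the standing assumption, for every real $f\in C^2_c(\mathbb C)$ the variance of $S(f)$ is bounded in $N$, and*

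$$\lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathrm{Var}\big(S(f)-S_\eta(f)\big)=0.\tag{2.3}$$

*Moreover, for every real $\lambda$,*

$$\mathbb E\,e^{i\lambda(S(f)-\mathbb ES(f))}-e^{-\lambda^2\mathrm{Var}\,S(f)/2}\longrightarrow0.\tag{2.4}$$

Call a sequence $N\to\infty$ *planar* if the means $\mathbb E\langle w\rangle$ and the covariances of $\mathrm{tr}\,w$ and $\mathrm{tr}\,w'$ converge for all words $w,w'$ in $J,J^\dagger$. Every sequence has a planar subsequence, by eqs. (2.8) and (2.9) below. Along a planar sequence we define the *bulk* $\Omega$ by

$$\Sigma(z)=\lim_{\eta\downarrow0}\lim_N\mathbb E\Big\langle\frac{\eta}{(J-z)^\dagger(J-z)+\eta^2}\Big\rangle,\qquad\Omega=\{\Sigma>0\}.\tag{2.5}$$

**Theorem 2.** *Under the standing assumption, the following hold along every planar sequence.*

*(a) $\Sigma$ exists and is continuous. Every limit point of the mean eigenvalue distribution gives full mass to $\Omega$.*

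*(b) There is a real-analytic function $\Gamma$ on $\Omega\times\Omega$, diagonal included, such that for $z\ne z'$ in $\Omega$*

$$\mathcal C(z,z'):=\lim_{\eta,\eta'\downarrow0}\lim_N\mathrm{Cov}\big(L_\eta(z),L_{\eta'}(z')\big)=-\log|z-z'|^2+\Gamma(z,z').\tag{2.6}$$

*(c) With $k=(4\pi)^{-2}\Delta_z\Delta_{z'}\Gamma$, all real $f_1,f_2\in C_c^2(\Omega)$ satisfy*

$$\lim_N\mathrm{Cov}\big(S(f_1),S(f_2)\big)=\frac1{4\pi}\int\nabla f_1\cdot\nabla f_2+\iint f_1(z)\,k(z,z')\,f_2(z').\tag{2.7}$$

If both test functions are shrunk to a bulk point by a factor $\lambda$, the first term is unchanged and the second is $O(\lambda^4)$. The Gaussian free field is thus the short-distance limit of the macroscopic fluctuations, whatever the potential in our class.

**Theorem 3.** *Let $V=JJ^\dagger+g(JJ^\dagger)^2$ with $g>0$. Along every planar sequence, $\Omega$ is a disc and $k$ is not identically zero.*

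We use the following conventions. All points $z$ lie in an arbitrary fixed disc, and constants may depend on this disc and on $V$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$, uniformly in the parameters.

A density $e^{-\Phi}$ on a convex set with $\nabla^2\Phi\ge cN$ satisfies [18]

$$\mathrm{Var}\,F\le\frac CN\,\mathbb E|\nabla F|^2,\qquad\mathbb E\,e^{F-\mathbb EF}\le e^{C\sup|\nabla F|^2/N}.\tag{2.8}$$

It follows that, for some $R_0$,

$$\mathbb P(\|J\|>r)\le e^{-cNr^2}\qquad(r\ge R_0).\tag{2.9}$$

Indeed, unitary invariance makes both $\mathbb EJ$ and the minimizer $J_*$ of $\mathrm{tr}\,V$ scalar, and the latter scalar is independent of $N$. Integration by parts and convexity give $\mathbb E|J-J_*|^2\le CN$, so $\mathbb EJ$ is bounded. Now apply eq. (2.8) to matrix elements between the vectors of a net of size $e^{CN}$.

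Approximating $\log(x+\eta^2)$ by polynomials in $C^1$ on compact sets, and using eqs. (2.8) and (2.9), shows that the inner limits in eqs. (2.5) and (2.6) exist. By Theorem 1, the centred statistics $S(f)$ then converge jointly to a Gaussian field along every planar sequence.

## 3 Separating a Gaussian part

Let $G$ have independent centred complex Gaussian entries of variance $1/N$. Let $B_s$ be the matrix Brownian motion for which $B_1$ has the law of $G$.

**Proposition 4.** *There are $t\in(0,1)$ and $R,c>0$ with the following property. For large $N$ there is a random matrix $Y$, independent of $B$, such that the laws of $J$ and $Y+B_t$ differ by at most $e^{-cN}$ in total variation. Its density is proportional to $e^{-\phi}$ on $\{\|Y\|\le R\}$, with $\nabla^2\phi\ge c_0N$. It is invariant under unitary conjugation, and under left and right unitary multiplication if $\mathrm{tr}\,V$ is.*

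*Proof.* Put $R=R_0+1$ and $F=N\,\mathrm{tr}\,V$. Define the formal series $\Phi(s)=\sum_ns^n\Phi_n$ by $e^{-\Phi(s)}=e^{s\Delta/4N}e^{-F}$. Then

$$\partial_s\Phi=\frac1{4N}\big(\Delta\Phi-|\nabla\Phi|^2\big),\qquad\Phi(\sigma^2)(Y)=\sum_{p\ge1}\frac{(-1)^{p-1}}{p!}\kappa_p,\tag{3.1}$$

where $\kappa_p$ is the $p$-th cumulant of $F(Y+\sigma G)$. The tree formula [15] states that

$$\kappa_p=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}dw\;\mathbb E\Big[\prod_{ij\in\mathcal T}\frac{\sigma^2}{2N}\nabla_i\cdot\nabla_j\ \prod_{i=1}^pF(X_i)\Big]_{X_i=Y+\sigma G_i}.$$

The sum is over the $p^{p-2}$ trees on $p$ labelled vertices. The $G_i$ are jointly Gaussian copies of $G$, and the correlation of $G_i$ and $G_j$ is the minimum of $w$ on the path from $i$ to $j$.

Each edge removes two letters, in at most $d^2$ ways, and contributes $\sigma^2/N$. Since $\mathcal T$ has no cycles, each edge also joins two different traces. Every resulting term is therefore $N\sigma^{2p-2}$ times a single trace. We continue this polynomial identity to $|\sigma|=1$, replacing $X_i^\dagger$ by $Y^\dagger+\sigma G_i^\dagger$.

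For $p\le N+2$ we have $\mathbb E\|G\|^{dp}\le C^p$. Hölder's inequality then gives $|\kappa_p|\le p!\,C^pN^2$ on $\|Y\|\le R+1$. Each derivative in $Y$ replaces one letter of the trace, in at most $dp$ ways. Only $p\le n+1$ contributes to $\Phi_n$, so Cauchy's estimate in $\sigma$ yields

$$|\Phi_n|\le C^{n+1}N^2,\qquad\|\nabla\Phi_n\|\le C^{n+1}N,\qquad|\nabla^2\Phi_n[M,M]|\le C^{n+1}N|M|^2\tag{3.2}$$

for $n\le N+1$ and $\|Y\|\le R+1$.

Set $\phi_s=\sum_{n\le N}(-s)^n\Phi_n$ and $r_s=\partial_s\phi_s+(4N)^{-1}(\Delta\phi_s-|\nabla\phi_s|^2)$. By eq. (3.1),

$$r_s=(N+1)(-s)^N\Phi_{N+1}-\frac1{4N}\sum_{i,j\le N<i+j}(-s)^{i+j}\nabla\Phi_i\cdot\nabla\Phi_j.$$

For a small fixed $t$ and $s\le t$, eq. (3.2) gives $|r_s|\le e^{-N}$, $\|\nabla\phi_s\|\le CN$ and $\nabla^2\phi_s\ge c_0N$ on the ball of radius $R+1$. We take $\phi=\phi_t$, which has the stated symmetries.

Let $\mathbb W$ be the reversible measure on Brownian paths $(Z_s)_{s\le t}$ with Lebesgue initial distribution. We compare two probability measures on paths.

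- Under the first, $Z_0$ has the law (2.1), and the path has drift $-\nabla\phi_s/2N$ inside the ball and no drift outside.
- The second is proportional to $e^{-\phi_t(Z_t)}1_{\{\|Z_t\|\le R\}}\mathbb W$. Under it, $Z_0$ has the law of $Y+B_t$.

For small $t$, the event $\{\sup_s\|Z_s\|<R+1,\ \|Z_t\|\le R\}$ has probability $1-O(e^{-cN})$ under both. On this event, the formulas of Girsanov and Itô give the first measure the $\mathbb W$-density

$$\mathcal Z_N^{-1}\exp\Big[-F(Z_0)-\int\nabla\phi_s\cdot dZ_s-\frac1{4N}\int|\nabla\phi_s|^2ds\Big]=\mathcal Z_N^{-1}\exp\Big[-\phi_t(Z_t)+\int r_s\,ds\Big].$$

The two conditioned measures thus have density ratio $1+O(e^{-N})$. ∎

The variables $S(f)$ and $L_\eta(z)$, for fixed $\eta>0$, have polynomially bounded fourth moments. Up to $o(1)$ we may therefore compute their covariances with $J$ replaced by $X_t$, where

$$X_s=Y+B_s.$$

We do so from now on, and denote the filtration of $X$ by $\mathcal F_s$. The pair $(Y,B_s)$ satisfies eq. (2.8), and hence so does every $X_s$.

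## 4 The asymptotics of resolvents

For a matrix $A$, write $H(x)=(A^\dagger A+x)^{-1}$, $\tilde H(x)=(AA^\dagger+x)^{-1}$ and $h(x)=\langle H(x)\rangle$. For $\epsilon>0$ define

$$\ell(A,\epsilon)=\max_{x\ge0}\big[\langle\log(A^\dagger A+x)\rangle-x/\epsilon\big],\tag{4.1}$$

and let $u(A,\epsilon)\le\epsilon$ be the maximizer. These are the usual saddle point data of a deformed Ginibre matrix, as in [5]. We have $\epsilon h(u)\le1$, with equality if $u>0$. For bounded $A$ and $x$ we have $h'\le-c$. Differentiation gives

$$|du|\le2\|A\|\,\|dA\|,\qquad|\nabla(N\ell)|^2=|2AH(u)|^2\le4N/\epsilon.\tag{4.2}$$

Condition on $Y$, and take $A=Y-z$ and $u=u(A,t)$. For $0<\eta\le1$, define $\omega>\sqrt u$, $\mu$ and $\eta_s$ by

$$\omega\big(1-th(\omega^2)\big)=\eta,\qquad\mu=\omega h(\omega^2),\qquad\eta_s=\omega-s\mu.$$

Thus $\eta_t=\eta$. As $\eta$ increases, $\eta_s$ and $\eta\mu$ increase, while $\eta_s/\eta$ decreases. The definitions and the bound $\eta\ge c\,\omega(\omega^2-u)$ give

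$$c\max(\eta,\sqrt u)\le\mu\le t^{-1/2},\qquad0\le\omega-\sqrt u\le C\eta^{1/3}.\tag{4.3}$$

At time $s$ we take $A=X_s-z$, evaluate $H$ and $\tilde H$ at $\eta_s^2$, and put

$$\mathcal G_s=\begin{pmatrix}\eta_s&-A\\A^\dagger&\eta_s\end{pmatrix}^{-1}=\begin{pmatrix}\eta_s\tilde H&AH\\-HA^\dagger&\eta_sH\end{pmatrix},\qquad m_s=\eta_s\langle H\rangle,\qquad d\mathcal B=\begin{pmatrix}0&-dB\\dB^\dagger&0\end{pmatrix}.$$

The matrix $\mathcal G$ is normal, with absolute value $\mathcal P=\mathrm{diag}(\tilde H,H)^{1/2}$. Itô's formula gives

$$d\mathcal G=-\mathcal G\,d\mathcal B\,\mathcal G-(m_s-\mu)\mathcal G^2ds,\tag{4.4}$$

$$d\log\det\mathcal G^{-1}=2\,\mathrm{Re}\,\mathrm{tr}(HA^\dagger dB)+N\big[(m_s-\mu)^2-\mu^2\big]ds.\tag{4.5}$$

Primes will refer to a second pair $(z',\eta')$. With the two block projections $E_1,E_2$, let $T_s$ be the $2\times2$ matrix with entries $N^{-1}\mathrm{tr}(E_{3-i}\,\mathcal G\,E_j\,\mathcal G'^\dagger)$:

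$$T_s=\begin{pmatrix}\langle HA^\dagger A'H'\rangle&\eta_s\eta_s'\langle HH'\rangle\\\eta_s\eta_s'\langle\tilde H\tilde H'\rangle&\langle AHH'A'^\dagger\rangle\end{pmatrix}.\tag{4.6}$$

Its diagonal entries are complex conjugate, and the other two are positive. The martingales in eq. (4.5) for the two pairs have covariation $\mathrm{tr}\,T_s\,ds$.

At time zero the entries of $T$ are bounded by $1/t$. The largest eigenvalue of its Hermitian part is

$$\frac{\mathrm{Re}\,\mathrm{tr}\,\mathcal G_0\mathcal G_0'^\dagger}{2N}=\frac{\langle H\rangle+\langle H'\rangle}2-\frac{|\mathcal G_0-\mathcal G_0'|^2}{4N}\le\frac1t-c|z-z'|^2.\tag{4.7}$$

The last step uses the resolvent identity and the boundedness of $\mathcal G_0^{-1}$ and $\mathcal G_0'^{-1}$. Hence $\|(1-sT_0)^{-1}\|\le C/(t-s+|z-z'|^2)$. With $\hat T_s=T_0(1-sT_0)^{-1}$, we obtain

$$\mathcal C_Y^{\eta,\eta'}(z,z'):=\int_0^t\mathrm{tr}\,\hat T_s\,ds=-\log\det(1-tT_0),\qquad|\mathcal C_Y^{\eta,\eta'}|\le C\big(1+\big|\log|z-z'|\big|\big).\tag{4.8}$$

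We fix $a=10^{-3}$, and call $z,z'$ *separated* if $|z-z'|\ge N^{-a/100}$.

**Lemma 5.** *If $N\eta\mu\ge N^a$, then w.o.p. for all $s\le t$*

$$|m_s-\mu|\le N^{a/100}/(N\eta_s).\tag{4.9}$$

*If also $N\eta'\mu'\ge N^a$ and $z,z'$ are separated, then w.o.p. for all $s\le t$*

$$\|T_s-\hat T_s\|\le N^{-a/4},\qquad\Psi_s:=N^{-1}\mathrm{tr}\,\mathcal P_s\mathcal P_s'\le N^{a/40}.\tag{4.10}$$

*This is uniform in $\|Y\|\le R$, and remains so if $t$ is replaced by any number in $[t/2,t]$.*

*Proof.* Stop the process when eq. (4.9) becomes an equality. Until then $m_s\le\mu(1+N^{-a/2})$. By eq. (4.4), the drift of $m_s-\mu$ is at most $|m_s-\mu|\,m_s/\eta_s$ in modulus. Its martingale part has quadratic variation at most

$$CN^{-2}\int_0^s\mu\,\eta_r^{-3}dr\le C(N\eta_s)^{-2}.$$

The exponential martingale inequality, applied on dyadic ranges of $\eta_s$, bounds this part by $N^{a/200}/(N\eta_s)$ w.o.p. The Gronwall factor from time $r$ to time $s$ is at most $C\eta_r/\eta_s$. Thus $|m_s-\mu|\le CN^{a/200}\log N/(N\eta_s)$, and w.o.p. the process is never stopped.

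For eq. (4.10), consider at once all pairs of final values $(2^i\eta,2^j\eta')$ in $(0,1]^2$ with $i,j\ge0$. They all satisfy the hypothesis. Stop when $\|X_s\|$ reaches $R+3$, or when eq. (4.9) or the first bound in eq. (4.10) becomes an equality for one of these pairs.

At each time, consecutive members $\eta_s^{(i)}$ of the family have ratio between 1 and 2, and the last is of order one. For bounded $x\ge0$ this implies

$$(x+\eta_s^2)^{-1/2}\le C\sum_i\frac{\eta_s^{(i)}}{x+(\eta_s^{(i)})^2}.$$

Summing the off-diagonal entries of eq. (4.6) over the family gives $\Psi_s\le CN^{a/50}\log^2N$ before the stopping time. The same bound holds for every pair in the family.

The cross variation in eq. (4.4) gives $dT=T^2ds+d\mathcal R$, where $\mathcal R$ collects the martingale and the terms containing $m_s-\mu$ or $m_s'-\mu'$. Write $\mathcal G=\mathcal P^{1/2}U\mathcal P^{1/2}$ with $U$ unitary. Since $|\mathcal P^{1/2}E_j\mathcal P'^{1/2}|^2\le N\Psi_s$,

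$$|\mathcal GE_j\mathcal G'^\dagger E_i\mathcal G|\le N\Psi_s/\eta_s,\qquad|\mathrm{tr}\,E_i\mathcal G^2E_j\mathcal G'^\dagger|\le N\Psi_s/\eta_s.$$

The contribution of $d\mathcal G$ to $\mathcal R$ therefore has quadratic variation at most $C\Psi_s^2\,ds/(N\eta_s^2)$ and drift at most $CN^{a/100}\Psi_s\,ds/(N\eta_s^2)$. The same holds for $d\mathcal G'$. Because $\int_0^tds/(N\eta_s^2)\le N^{-a}$, we get $\sup_s\|\mathcal R_s\|\le N^{-0.45a}$ w.o.p.

The matrix $M=T-\mathcal R-\hat T$ starts at zero and satisfies

$$\dot M=\hat TM+M\hat T+O(N^{-0.43a}).$$

Its propagator from $r$ to $s$ is multiplication on both sides by $(1-rT_0)(1-sT_0)^{-1}$, and has norm $O(N^{0.04a})$. Hence $\|T-\hat T\|=O(N^{-0.39a})$, and again w.o.p. the process is never stopped. ∎

Put $\hat\eta=N^{-1/4}$. For $\eta\ge\hat\eta$ we have $N\eta\mu\ge cN^{1/2}$ at every $z$. The term $N\int(m_s-\mu)^2ds$ in eq. (4.5) is then $O(N^{-1/3})$ in $L^2$. The integrated drift in eq. (4.4) has operator norm $O(N^{-1/5})$ in $L^2$. Consequently, for $\eta,\eta'\ge\hat\eta$ and separated $z,z'$,

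$$\mathrm{Cov}\big(L_\eta(z),L_{\eta'}(z')\,\big|\,Y\big)=\mathcal C_Y^{\eta,\eta'}(z,z')+o(1).\tag{4.11}$$

The gradient of $L_\eta$ is twice the upper right block of $\mathcal G_t$. So, with $A=X_s-z$,

$$\mathbb E\,\big\|\nabla_{X_s}\mathbb E[L_\eta(z)\,|\,\mathcal F_s]-2AH(\eta_s^2)\big\|^2=o(1).\tag{4.12}$$

The martingale in eq. (4.5) has variance at most $2\,\mathbb E\int m_s\,ds/\eta_s\le C\log N$. By eqs. (2.8) and (4.12), $\mathbb E[L_\eta|Y]$ has bounded variance. Therefore

$$\mathrm{Var}\,L_\eta(z)\le C\log N\qquad(\hat\eta\le\eta\le1).\tag{4.13}$$

## 5 Small singular values and the edge

In this section $n=N/\epsilon$. Expansion in minors gives

$$D_\epsilon(A):=\mathbb E\,|\det(A+\sqrt\epsilon G)|^2=\int_0^\infty n\,e^{-nx}\det(A^\dagger A+x)\,dx.\tag{5.1}$$

This holds for square matrices of any size, with Gaussian entries of variance $1/n$.

We use two published facts. For every deterministic $A$ [19],

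$$\mathbb P\big(s_{\min}(A+\sqrt sG)\le x\big)\le N^2x^2/s.\tag{5.2}$$

A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is at most $1/\varsigma$. It is at least $c/\varsigma$ within distance $c\varsigma$ of its mean, and gives mass at least $1/e$ to each side of the mean [20].

### 5.1 The mean inverse

The gradient of $\mathbb E\log|\det(A+\sqrt\epsilon G)|^2$ is $2W_\epsilon(A)$, where $W_\epsilon(A)^\dagger=\mathbb E(A+\sqrt\epsilon G)^{-1}$. By symmetry, $W_\epsilon(A)$ is obtained from $A$ by replacing each singular value $s_j$ by a number $w_j$.

**Lemma 6.** *For every $A$ and $0<\epsilon\le1$,*

$$0\le w_j\le\min(1/s_j,\sqrt n),\qquad\langle W_\epsilon^\dagger W_\epsilon\rangle\le C/\epsilon.\tag{5.3}$$

*If $A$ is bounded and $u=u(A,\epsilon)\ge N^{-1/10}$, then $\|W_\epsilon(A)-AH(u)\|\le CN^{-1/3}$.*

*Proof.* Take $A=\mathrm{diag}(s_j)$ and consider $j=1$. Let $\psi$ be a unit vector annihilated by the last $N-1$ rows of $A+\sqrt\epsilon G$, and put $p_j=|\psi_j|^2$. The first diagonal entry of the inverse is $\psi_1/(s_1\psi_1+\chi)$. Here $\chi$ is a complex Gaussian of variance $1/n$, independent of $\psi$. Averaging over $\chi$ gives

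$$w_1=\mathbb E\,\frac{1-e^{-ns_1^2p_1}}{s_1}\le\min\big(1/s_1,\sqrt{n\,\mathbb Ep_1}\big).\tag{5.4}$$

This proves the first bound.

By the Kac–Rice formula, the density of $\psi$ is a product of two factors. One is the Gaussian density at zero of the last $N-1$ rows applied to $\psi$. The other is their mean squared determinant on $\psi^\perp$. We use eq. (5.1) and the fact that the compression of $M>0$ to $\psi^\perp$ has determinant $\det M\cdot\psi^\dagger M^{-1}\psi$. The density of $(p_j)$ on the simplex is then proportional to

$$\exp\Big(-n\sum_{j\ge2}s_j^2p_j\Big)\sum_jb_jp_j,\qquad b_1=\int_0^\infty\varpi\,dx,\qquad b_j=\int_0^\infty\frac{x\,\varpi\,dx}{s_j^2+x}\quad(j\ge2),\tag{5.5}$$

where $\varpi(x)=e^{-nx}\prod_{j\ge2}(s_j^2+x)$. This density is log-concave.

Given $y=p_1+p_j$ and the other coordinates, $p_j$ stochastically dominates the density proportional to $(y-p)e^{-ns_j^2p}$ on $[0,y]$. Its conditional mean is thus at least $c\min(y,1/ns_j^2)$. By log-concavity of $p_1$,

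$$\mathbb Ep_j\ge c\min(\mathbb Ep_1,1/ns_j^2).$$

Set $x_1=1/(n\,\mathbb Ep_1)$. Summing over $j$ gives $\epsilon h(x_1)\le C$, and eq. (5.4) gives $w_1^2\le2/(s_1^2+x_1)$. The same holds for every index, with a number $x_j$. Therefore $\langle W_\epsilon^\dagger W_\epsilon\rangle\le2h(\min_jx_j)\le C/\epsilon$.

For the last claim, put $\lambda_1=1/(nu)$ and $\lambda_i=1/(n(s_i^2+u))$ for $i\ge2$. The $j$-th term of the mixture (5.5) is the law of $(\lambda_i\xi_i)$ conditioned on sum one. Here the $\xi_i$ are independent standard exponentials, except that $\xi_j$ is a sum of two.

Before conditioning, $\sum_{i\ge2}\lambda_i\xi_i$ has a log-concave density $\gamma$. Its mean is $1+O(\lambda_1)$, because $\epsilon h(u)=1$. Its standard deviation is $\varsigma\ge c\sqrt N/n\gg\lambda_1$. Hence

$$\gamma(1-p)/\gamma(1)=1+O(p/\varsigma)\qquad(p\ge0).$$

In every component $\mathbb Ep_1\le C\lambda_1$. For $j\ne1$, the average in eq. (5.4) equals

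$$\frac{s_1}{s_1^2+u}+O(u^{-1/2}\lambda_1/\varsigma)=\frac{s_1}{s_1^2+u}+O(N^{-1/2}u^{-3/2}).$$

Finally, $\varpi$ increases on $[0,u/2]$, so $b_1\le Cb_j/u$. The component $j=1$ thus has weight at most $C\,\mathbb Ep_1/u\le C/(Nu^2)$. It changes $w_1$ by $O(N^{-1}u^{-5/2})$. ∎

The martingale representation of $L_0$ gives, with $W=W_{t-s}(X_s-z)$ and $W'=W_{t-s}(X_s-z')$,

$$\mathbb E\,\mathrm{Cov}\big(L_0(z),L_0(z')\,\big|\,\mathcal F_r\big)=2\int_r^t\mathbb E\,\mathrm{Re}\langle W^\dagger W'\rangle\,ds.\tag{5.6}$$

Take $z=z'$. For $t-s\ge N^{-3}$ we use the second bound in eq. (5.3). For smaller $t-s$, the first bound and eq. (5.2) estimate the integrand by $CN^2\log(N/(t-s))$. Also $\mathbb E[L_0|Y]$ has bounded variance, by eqs. (2.8) and (5.3). Hence

$$\mathrm{Var}\,L_0(z)\le C\log N.\tag{5.7}$$

We may therefore discard any deterministic set of $z$ of area $o(1/\sqrt{\log N})$.

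### 5.2 The area of the edge region

Let $\bar u(z)$ and $\bar\ell(z)$ be the means of $u(Y-z,t)$ and $\ell(Y-z,t)$. By eqs. (2.8) and (4.2), $\bar u$ is Lipschitz, and

$$\sup_z|u-\bar u|\le N^{-1/3}\ \text{ w.o.p.},\qquad\mathbb E\,e^{\pm N(\ell-\bar\ell)}\le C.\tag{5.8}$$

Define

$$K_\epsilon(A)=\int_{\mathbb{CP}^{N-1}}(n/\pi)^Ne^{-n|A\psi|^2}d\psi,\qquad Q(z)=-\frac1N\log\mathbb EK_t(Y-z),\qquad v=Q-\bar\ell,$$

where $d\psi$ is the invariant measure of mass $\pi^{N-1}/(N-1)!$.

**Lemma 7.** *Let $N^{-1/4}\le\kappa\le1/4$.*

*(a) The probability measure $\Delta\bar\ell/4\pi$ gives mass at most $C/\log(1/\kappa)$ to $\{\bar u\le\kappa\}$.*

*(b) If $v(z)>\kappa$, then w.o.p. both $s_{\min}(Y-z)$ and $s_{\min}(X_t-z)$ are at least $c\kappa$.*

*(c) Within a fixed disc, $\mathcal E_\kappa=\{\bar u\le\kappa,\ v\le\kappa\}$ has area at most $C/\log(1/\kappa)$.*

*Proof.* (a) Fix $Y$. Let $\ell^\kappa(z)$ be defined by eq. (4.1) with the maximum restricted to $x\ge\kappa$. Both $\ell$ and $\ell^\kappa$ are subharmonic and equal $\log|z|^2+O(1)$ at infinity. Their Laplacians thus have mass $4\pi$, and they agree on $\{u>\kappa\}$.

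The gradient of $\ell^\kappa$ is Lipschitz. On $\{u\le\kappa\}$ it agrees with the gradient of $\langle\log(A^\dagger A+\kappa)\rangle$. The Laplacian of the latter function is $4\kappa\langle H\tilde H\rangle\le-4\kappa h'(\kappa)$. So

$$\mathsf m(\kappa):=\int_{u\le\kappa}\Delta\ell\le-4\kappa\int_{u\le\kappa}h'(\kappa)\,d^2z.$$

As $\mathsf m$ is non-decreasing,

$$\mathsf m(\kappa)\log\frac1\kappa\le\int_\kappa^1\mathsf m(x)\frac{dx}x\le4\int\big[h(\max(u,\kappa))-h(1)\big]d^2z\le C.$$

The last integrand is at most $1/t$, and is $O(|z|^{-4})$ at infinity. Averaging over $Y$ with eq. (5.8) proves (a).

(b) Let $u=u(A,\epsilon)$. Let $\gamma$ be the density of $\sum_j\xi_j/(n(s_j^2+u))$, with independent standard exponentials $\xi_j$. Polar coordinates in $\mathbb C^N$ give

$$K_\epsilon(A)=\pi^{-1}\gamma(1)\,e^{-N\ell(A,\epsilon)}.$$

The mean and standard deviation of $\gamma$ are at most one, so $\gamma\ge c$ at its mean. If $u>0$, the mean is one. If $u=0$, the function $\gamma(x)e^{ns_{\min}^2x}$ is non-decreasing. In both cases $c\,e^{-ns_{\min}^2}\le\gamma(1)\le n(s_{\min}^2+u)$. Together with eq. (5.1), this gives

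$$K_\epsilon\ge c\,e^{-N\ell-ns_{\min}^2},\qquad D_\epsilon\ge e^{N\ell},\qquad K_t\le CNe^{-N\ell},\qquad D_t\le CNe^{N\ell},\tag{5.9}$$

where the last two bounds are for bounded $A$.

Markov's inequality gives $K_t(Y-z)\le e^{-NQ+N\kappa/4}$ w.o.p. With eqs. (5.8) and (5.9), this proves the claim for $Y$.

If $s_{\min}(X_t-z)\le\epsilon$, then $K_\epsilon D_\epsilon\ge ce^{-N\epsilon}$ at $X_t-z$. The conditional means of these two factors are $K_{t+\epsilon}(Y-z)$ and $D_{t+\epsilon}(Y-z)$. These are at most $e^{CN\epsilon}$ times $K_t$ and $D_t$. The inequalities of Markov and Cauchy–Schwarz now give

$$\mathbb P\big(s_{\min}(X_t-z)\le\epsilon\big)\le Ce^{CN\epsilon}\big(\mathbb EK_t\;\mathbb ED_t\big)^{1/2}\le CN\,e^{CN\epsilon-Nv(z)/2}.$$

Take $\epsilon=c\kappa$.

(c) By unitary invariance, $e^{-NQ(z)}$ is proportional to

$$\int_{\|Y\|\le R}\exp\big[-\phi(Y)-N|Ye_1-ze_1|^2/t\big]dY.$$

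The integrand stays jointly log-concave in $(Y,z)$ after multiplication by $e^{cN|z|^2}$. Marginals of log-concave functions are log-concave [18], so $\Delta Q\ge c$. Moreover $|z|^2/t-Q$ is convex, being a multiple of the logarithm of a Laplace transform. Hence $\Delta v\le\Delta Q\le C$. Eqs. (5.8) and (5.9) also give $v+\kappa\ge0$.

Fix a large integer $M$. We may assume that $\kappa$ is small. Consider nested square grids of side $r_j=M^j\sqrt\kappa\le\kappa^{1/4}$, $j\ge0$, and let $\mathcal S_j$ be the union of the squares that meet $\mathcal E_\kappa$. These sets increase and have bounded area. For some $j\ge1$, the area of $\mathcal S_j\setminus\mathcal S_{j-1}$ is therefore at most $C/\log(1/\kappa)$. The squares of $\mathcal S_j$ not contained in $\mathcal S_{j-1}$ have at most $M^2$ times this area.

Now take a square of $\mathcal S_j$ contained in $\mathcal S_{j-1}$. Each of its subsquares contains a point where $v\le\kappa$. Since $v+\kappa\ge0$ and $\Delta v\le C$, the mean value inequality bounds the average of $v+\kappa$ on each subsquare by $Cr_j^2/M^2$. For a standard bump function $\chi$ supported in the square,

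$$\int\chi\,\Delta\bar\ell=\int\chi\,\Delta Q-\int(v+\kappa)\,\Delta\chi\ge cr_j^2-Cr_j^2/M^2.$$

These constants do not depend on $M$. For large $M$, each such square thus carries $\Delta\bar\ell$-mass at least a constant times its area. All these squares lie in $\{\bar u\le C\kappa^{1/4}\}$, so (a) bounds their total area. ∎

## 6 Gaussian fluctuations

We now prove Theorem 1. Steps 1 to 3 show that

$$\mathrm{Var}\big(S(f)-S_{\hat\eta}(f)\big)\to0.\tag{6.1}$$

In these steps $\kappa=N^{-a}$ and $\epsilon=N^{-5a}$. We split the integral in eq. (2.2) into three regions: $\mathcal E_\kappa$, the set $\{\bar u>\kappa\}$, and the remainder, on which $v>\kappa$.

**Step 1: the edge and the exterior.** By Lemma 7(c) and eqs. (4.13) and (5.7), the contribution of $\mathcal E_\kappa$ has standard deviation $O(1/\sqrt{\log N})$.

If $v(z)>\kappa$, Lemma 7(b) shows that w.o.p.

$$L_{\hat\eta}(z)-L_0(z)=\sum_j\log\Big(1+\frac{\hat\eta^2}{\max(s_j,c\kappa)^2}\Big),$$

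where the $s_j$ are the singular values of $X_t-z$. The right side has Lipschitz constant $C\sqrt N\hat\eta^2\kappa^{-3}$, so its variance is $o(1)$ by eq. (2.8). The exceptional event is negligible, because eq. (5.2) bounds the fourth moments polynomially.

**Step 2: the bulk after time $t-\epsilon$.** Let $z,z'$ be separated points with $\bar u>\kappa$, and let $s\in[t-\epsilon,t]$. Since $h'\le-c$, eq. (5.8) gives $u(Y-z,s)\ge\kappa/2$ w.o.p., and likewise at $z'$. We may therefore apply Lemma 5 with final time $s$ and $\eta=\eta'=\eta_*:=N^{-1+2a}$.

By the first bound in eq. (5.3), with $n=N/(t-s)$,

$$\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix}=\mathcal P^{1/2}M\mathcal P^{1/2},\qquad\|M\|\le\Xi:=1+\eta_*\min\big(s_{\min}(X_s-z)^{-1},\sqrt n\big).$$

Thus $2|\mathrm{Re}\langle W^\dagger W'\rangle|\le\Xi\,\Xi'\,\Psi_s$. Eq. (5.2) gives $\mathbb E\,\Xi^2\le CN^{4a}\log n$ and $\mathbb E\,\Xi^3\le C\sqrt n$.

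We have $\Psi_s\le N^{a/40}$ w.o.p., and always $\Psi_s\le2N^2$. By Hölder's inequality and the third moment bound, the exceptional events contribute $o(1)$ after integration over $s$. Eq. (5.6) now yields

$$\big|\mathbb E\,\mathrm{Cov}\big(L_0(z),L_0(z')\,\big|\,\mathcal F_{t-\epsilon}\big)\big|\le C\epsilon N^{4a+a/40}\log N+o(1)=o(1).$$

For $L_{\hat\eta}$ the same quantity is $O(\epsilon N^{a/50})+o(1)$, by eqs. (4.5) and (4.10).

Pairs that are not separated contribute $O(N^{-a/50}\log N)$ after integration. So in the integral over $\{\bar u>\kappa\}$ we may replace $L_0$ and $L_{\hat\eta}$ by their conditional means given $\mathcal F_{t-\epsilon}$, with an error $o(1)$ in $L^2$.

**Step 3: the bulk up to time $t-\epsilon$.** Let $\bar u(z)>\kappa$ and $A=X_{t-\epsilon}-z$. The characteristic ending at $\hat\eta$ has $\mu\ge c\sqrt\kappa$ w.o.p. At time $t-\epsilon$ it has the value $\tilde\eta=\hat\eta+\epsilon\mu$, so $\tilde\eta^2\ge cN^{-11a}$. By eq. (4.9), w.o.p.

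$$\epsilon h(\tilde\eta^2)=\epsilon\,m_{t-\epsilon}/\tilde\eta=1+O(N^{-1/4+6a}).$$

Hence $u(A,\epsilon)=\tilde\eta^2+O(N^{-1/4+11a})$, and Lemma 6 gives $\|W_\epsilon(A)-AH(\tilde\eta^2)\|=o(1)$. On the exceptional event both matrices are polynomially bounded.

Together with eq. (4.12), this shows that the gradient of $\mathbb E[L_0-L_{\hat\eta}\,|\,\mathcal F_{t-\epsilon}]$ tends to zero in mean square operator norm. By eq. (2.8) for $X_{t-\epsilon}$, its variance tends to zero uniformly in $z$. This proves eq. (6.1).

**Step 4: a fixed regulator.** Now let $\kappa$ be small and fixed. For $z\notin\mathcal E_\kappa$, eq. (5.8) and Lemma 7(b) give $\|H(u)\|\le C_\kappa$ at $A=Y-z$, w.o.p. By eq. (4.3), $\mathcal G_0$ then changes by $O_\kappa(\eta^{1/3})$ in norm when the final value changes from $\hat\eta$ to $\eta$.

By eqs. (4.11) and (4.13), the mean conditional variance of $S_{\hat\eta}-S_\eta$ given $Y$ is

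$$\frac1{(4\pi)^2}\iint\Delta f(z)\Delta f(z')\;\mathbb E\big[\mathcal C_Y^{\hat\eta,\hat\eta}-2\mathcal C_Y^{\hat\eta,\eta}+\mathcal C_Y^{\eta,\eta}\big]+o(1).$$

For $z,z'\notin\mathcal E_\kappa$ with $|z-z'|\ge\kappa$, the expectation is $O_\kappa(\eta^{1/3})+o(1)$. The other pairs contribute $O(\log^{-1/2}(1/\kappa))$, by eq. (4.8), Lemma 7(c) and Cauchy–Schwarz.

For the conditional mean we use eqs. (2.8) and (4.12), with the bound $|AH(\omega^2)|^2\le N/t$ on $\mathcal E_\kappa$. Its standard deviation is

$$O_\kappa(\eta^{1/3})+O(1/\log(1/\kappa))+o(1).$$

Letting $N\to\infty$, then $\eta\to0$, then $\kappa\to0$ proves eq. (2.3).

**Step 5: normality at fixed $\eta$.** We return to the measure (2.1) and use a second-order Poincaré argument, in the spirit of [21]. The function $F=S_\eta(f)$ has gradient of size $O(\sqrt N)$ and bounded Hessian. In particular its variance is bounded.

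Let $P_s$ be the semigroup of the reversible diffusion $J_s$ with generator $N^{-1}\Delta-\nabla\mathrm{tr}\,V\cdot\nabla$. Integration by parts gives

$$\mathbb E\big[(F-\mathbb EF)e^{i\lambda F}\big]=i\lambda\,\mathbb E\big[\Theta e^{i\lambda F}\big],\qquad\Theta=\frac1N\int_0^\infty\nabla F\cdot\nabla P_sF\,ds,\qquad\mathbb E\Theta=\mathrm{Var}\,F.$$

By convexity, the first variation of the diffusion contracts at rate $c_0$. In unit directions, the second variation solves the same linear equation with a source of size at most $C(1+\|J_s\|)^de^{-2c_0s}$.

By eq. (2.9), both $|\nabla P_sF|$ and the norm of the Hessian of $P_sF$ are therefore $O(\sqrt Ne^{-c_0s})$ in $L^2(\mathbb P)$. Hence $\mathbb E|\nabla\Theta|^2\le C$ and $\mathrm{Var}\,\Theta\le C/N$.

The characteristic function $\varphi$ of $F-\mathbb EF$ thus satisfies

$$\varphi'=-\lambda\,\mathrm{Var}(F)\,\varphi+O(|\lambda|N^{-1/2}).$$

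This gives eq. (2.4) for $S_\eta$. Eq. (2.3) transfers both it and the variance bound to $S$. ∎

## 7 Universality of the two-point function

### 7.1 Proof of Theorem 2

(a) For fixed $\eta$, eq. (4.9) gives $\mathbb Em_t=\mathbb E\mu+o(1)$. Also $t\mu=\omega-\eta=\sqrt u+O(\eta^{1/3})$. By eq. (5.8), $\Sigma$ therefore exists and $\bar u\to t^2\Sigma^2$. The convergence is uniform, since the functions $\bar u$ are uniformly Lipschitz and vanish outside a fixed disc.

Next, $\log(1+x)\le x$ implies

$$0\le L_{\hat\eta}-L_0\le\big(1+\log(1+s_{\min}^{-2})\big)N\hat\eta\,m_t.$$

The mean of the right side is $o(N)$, by eqs. (4.9) and (5.2). Eqs. (4.3) and (4.5) then give $N^{-1}\mathbb EL_0=\bar\ell+o(1)$. So the mean eigenvalue distribution has the same limit points as $\Delta\bar\ell/4\pi$. Lemma 7(a) shows that they are carried by $\Omega$.

(b) Fix a compact subset of $\Omega$. Call $Y$ *typical* if it satisfies the first bound in eq. (5.8). For typical $Y$ and large $N$, we have $u\ge c$ and $th(u)=1$ near this set.

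Evaluate $T_0$ at $\omega=\sqrt u$ and $\omega'=\sqrt{u'}$. Put $\zeta=z'-z$, so that $A=A'+\zeta$. Substitution in eq. (4.6) gives

$$t^{-1}-T_{11}=u\langle\tilde H\tilde H'\rangle+\zeta\langle\tilde H'A^\dagger\tilde H\rangle,\qquad t^{-1}-T_{22}=u'\langle HH'\rangle-\zeta\langle HH'A'^\dagger\rangle,$$

while $T_{12}T_{21}=uu'\langle HH'\rangle\langle\tilde H\tilde H'\rangle$. The analytic function $\det(1-tT_0)$ is thus divisible by $\zeta$. Being real, it is also divisible by $\bar\zeta$. Therefore

$$\det(1-tT_0)=|z-z'|^2\,q_Y(z,z'),\tag{7.1}$$

with $q_Y$ real-analytic.

The determinant is the product of the two numbers $|1-tT_{11}|\pm t\sqrt{T_{12}T_{21}}$. The smaller is at least $c|\zeta|^2$ by eq. (4.7), and the larger is at least $c$. Hence $q_Y\ge c$.

Fix one typical $Y_*$, and define

$$\Lambda(z)=\log\det\big[(Y-z)^\dagger(Y-z)+u(Y_*-z,t)\big],$$

$$\Gamma_N(z,z')=-\mathbb E\big[1_{\{Y\text{ typical}\}}\log q_Y(z,z')\big]+\mathrm{Cov}\big(\Lambda(z),\Lambda(z')\big).\tag{7.2}$$

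By eqs. (2.8), (4.3) and (4.12), $\mathbb E[L_\eta|Y]-\Lambda$ has standard deviation $O(\eta^{1/3})+o(1)$. With eq. (4.11) we find, for fixed $z\ne z'$,

$$\mathrm{Cov}\big(L_\eta(z),L_{\eta'}(z')\big)=-\log|z-z'|^2+\Gamma_N(z,z')+O\big((\eta+\eta')^{1/3}\big)+o(1).\tag{7.3}$$

Now regard $\bar z$ and $\bar z'$ as independent variables. The resolvents remain bounded in a complex neighbourhood that does not depend on $N$. Since $h'\le-c$, the implicit function theorem extends $u$ to such a neighbourhood. Cauchy's estimates and $q_Y\ge c$ do the same for $\log q_Y$. The gradient of the continued $\Lambda$ is $O(\sqrt N)$, so its covariance is bounded by eq. (2.8).

The $\Gamma_N$ thus form a normal family. By eq. (7.3) they have a single limit point $\Gamma$, which satisfies eq. (2.6).

(c) By eqs. (4.8), (4.11) and (4.12), the inner limit in eq. (2.6) is bounded by $C(1+|\log|z-z'||)$. Eq. (2.3) and dominated convergence show that the limiting covariance is

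$$\frac1{(4\pi)^2}\iint\Delta f_1(z)\,\mathcal C(z,z')\,\Delta f_2(z').$$

Integration by parts gives eq. (2.7). ∎

### 7.2 Proof of Theorem 3

We compute the circular average of $\mathcal C$ in its first argument, once at the centre of the spectrum and once at its boundary.

The squared singular values of $J$ form a one-cut ensemble on $[0,4\beta]$, where $\beta+6g\beta^2=1$. Put $\theta=2g\beta^2\in(0,1/3)$, and parametrize $x>0$ by $x=\beta(1-\xi)^2/\xi$ with $\xi\in(0,1)$. The equilibrium measure and the one-cut covariance formula [2, 3] give

$$F(x):=\lim_N\big\langle x(J^\dagger J+x)^{-1}\big\rangle=(1-\xi)(1-\theta\xi),$$

$$\lim_N\mathrm{Cov}\big(L_{\sqrt x}(0),L_{\sqrt{x'}}(0)\big)=-\log(1-\xi\xi').\tag{7.4}$$

We also use matrix subordination [22]. Let $\mathsf S$ be a bounded diagonal matrix whose entries have this limiting singular value distribution, and let $U$ be Haar unitary. For fixed $\eta'>0$ and $z'\ne0$, the mean block resolvent $\mathcal G$ of $\mathsf S-z'U$ at $\eta'$ differs by $o(1)$ in norm from that of $\mathsf S$ at $\sqrt x$. Here $x>\eta'^2$ satisfies

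$$(\sqrt x-\eta')\Big(\sqrt x\,\frac{1-F(x)}{F(x)}+\eta'\Big)=|z'|^2.$$

The function $x(1-F)/F$ increases from $0$ to $\rho^2:=\beta(1+\theta)=\lim\langle J^\dagger J\rangle$. Let $\eta'\downarrow0$. If $|z'|\ge\rho$, then $x\to\infty$. Otherwise $x$ tends to the solution of

$$|z'|^2=x\,\frac{1-F}F=\beta(1-\xi)\Big(1+\frac\theta{1-\theta\xi}\Big).\tag{7.5}$$

Since $\Sigma$ is the limit of $F/\sqrt x$, and $\Sigma(0)=(1-\theta)/\sqrt\beta$, the bulk is the disc $|z|<\rho$.

Subordination also identifies the gradient of the mean of $L_{\eta'}(z')$ given the singular values. By eq. (2.8), this conditional mean differs from $L_{\sqrt x}(0)$ by a variable of variance $o(1)$. The variable $L_\eta(0)$ depends on the singular values only. Eq. (7.4) therefore gives $\mathcal C(0,z')=-\log(1-\xi)$, and eq. (7.5) gives

$$\Gamma(0,z')=\log\beta+\log\Big(1+\frac\theta{1-\theta\xi}\Big).\tag{7.6}$$

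This is not constant in $|z'|$.

For the boundary we use the invariance of $Y$ under left and right unitary multiplication. Along a subsequence, $Y$ converges in mixed moments to a bounded $R$-diagonal operator $y$ with $\langle y^\dagger y\rangle=\rho^2-t$. Such an operator has spectral radius $\langle y^\dagger y\rangle^{1/2}$ [23], which is less than $\rho$.

Take $N\to\infty$ at fixed bulk points, and then let $|z|\uparrow\rho$. Then $u\to0$, and in norm $HA^\dagger\to(y-z)^{-1}$ and $\sqrt u\,H\to0$. The circular average of $(y-z)^{-1}$ is zero. By eq. (2.8), the circular average of the covariance term in eq. (7.2) therefore tends to zero.

The other part of $\mathcal C$, namely $-\log\det(1-tT_0)$, tends to

$$-\log\big|1-t\langle(y-z)^{-1}A'H'\rangle\big|^2.$$

The function $t\langle(y-z)^{-1}A'H'\rangle$ is holomorphic for $|z|\ge\rho$ and vanishes at infinity. On $|z|=\rho$ its modulus is less than one, by Cauchy–Schwarz and $u'>0$. So this part has circular average zero as well.

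Let $\bar\Gamma(r,r')$ be the average of $\Gamma$ over $|z|=r$ and $|z'|=r'$. We have shown that $\bar\Gamma(r,r')\to\log\rho^2$ as $r\uparrow\rho$, for every $r'<\rho$.

Suppose that $k\equiv0$. Smooth radial harmonic functions on a disc are constant, so $\bar\Gamma(r,r')=b(r)+b(r')$ for some function $b$. The boundary limit forces $b$ to be constant. This contradicts eq. (7.6). ∎

## 8 Conclusions

For fixed, uniformly convex polynomial potentials, smooth statistics of the complex eigenvalues have asymptotically Gaussian fluctuations in the whole plane. Along planar sequences their covariance may be computed with a regulator that is removed last.

In the bulk, the connected two-point function is $-(4\pi)^{-1}\Delta\delta(z-z')+k(z,z')$. The first term is universal. The second is analytic and vanishes for Coulomb gases, but it is non-zero for the quartic mixed term that had to be excluded in [1]. The quartic model and the Ginibre ensemble both fill a disc. Unlike in the Hermitian one-cut case, the support therefore does not determine the macroscopic correlations.

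We have not treated non-convex potentials, Dirac mass terms or weak non-Hermiticity. Test functions that shrink with $N$ and the sizes of the higher connected correlations also remain to be studied.
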